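\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Nopt}{N_{\rm opt}^q}

\begin{document}
\title{Index Coding With Side Information Errors: The Exact Worst-Case Gap of the Edge-Deletion Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error index coding in which up to $\delta_s$ side information packets of each receiver may be wrong. Kim and No bounded the optimal codelength from below by that of the worst conventional problem obtained by deleting $2\delta_s$ side information edges at each receiver. We prove that, for arbitrary codes and unrestricted packet size, the supremum of the ratio between the optimal rate and this bound is exactly $2\delta_s+1$. First, the errors never multiply the optimal rate by more than $2\delta_s+1$. Second, for every $K$ and $\varepsilon>0$, we construct a directed unicast instance and a number $B$ with the following properties. If each receiver loses any $K$ packets and the sender is told which ones, a scalar linear code of length at most $(1+\varepsilon)B$ exists over every finite field. If each receiver loses $e\le K$ packets and the sender is not told, every code over every alphabet has rate at least $(1-\varepsilon)(e+1)B$. Thus, the largest possible penalty can be caused almost entirely by the sender's ignorance of the locations. The instances are explicit but very large.
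\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ndex} coding, which goes back to Birk and Kol \cite{BK}, asks for the shortest broadcast that serves several receivers, each of which already holds some of the packets. The best scalar linear code is described by the minrank of the side information graph \cite{BBJK}. Nonlinear codes and long packets can do better \cite{LS}, \cite{AHLSW}, so the basic quantity is the broadcast rate, optimized over all codes and packet sizes. The problem is also closely tied to topological interference management \cite{Jafar}.

Kim and No \cite{KN} introduced index codes with side information errors (ICSIE), in which any $\delta_s$ of the packets held by a receiver may be wrong. They characterized the optimal linear codelength by a generalized minrank, and they treated nonlinear codes in \cite{KN2}. A related model, in which receivers hold noisy copies of the packets they want, appears in \cite{GN}. The link between the ICSIE and conventional index coding is the \emph{edge-deletion bound} \cite[Theorem 6]{KN}: an ICSIE must solve every conventional problem obtained by deleting $2\delta_s$ outgoing edges at each receiver. The worst of these problems gives a lower bound, which is exact for cliques when packets are long.

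Correcting $\delta_s$ errors is equivalent to tolerating $2\delta_s$ erasures. Hence the edge-deletion bound is the rate needed by a sender who is told the erased positions, whereas an ICSIE must work without this knowledge. If the two rates were always close, coding with erroneous side information would essentially reduce to conventional index coding.

Comparisons of this kind have been made before. In multicast networks, a single code handles all individually feasible link failure patterns, although this can fail for other demands \cite{KM}. For random erasures of side information bits, Kao {\em et al.} \cite{KMA} gave a three-user example in which the symmetric capacity is $9/17$ for a blind sender, while an informed sender achieves $3/5$. Over the binary field, cliques already give an unbounded gap in the edge-deletion bound \cite[Theorem 5]{KN}, but that gap disappears for long packets. To our knowledge, no gap growing with $\delta_s$ was known for the broadcast rate.

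In this paper, we determine the worst-case gap. Let $\beta_e(\G)$ be the optimal zero-error rate of a unicast instance $\G$ with $e$ erasures per receiver that are unknown to the sender. Let $L_e(\G)$ be the worst-case rate when they are known. We prove that
\begin{equation}
\beta_0(\G)\le L_e(\G)\le\beta_e(\G)\le(e+1)\beta_0(\G),
\label{eq:chain}
\end{equation}
where only the last inequality needs an argument. Our main result is that the middle inequality alone can lose the whole factor $e+1$, up to an arbitrarily small error. This remains true if the informed sender faces any prescribed number $K\ge e$ of erasures and is restricted to scalar linear codes. For example, there is a directed graph on which a million known erasures per receiver raise the rate by at most one percent, while a single error per receiver multiplies it by more than $2.99$.

The main tool is a graph partitioned into cliques with two opposing properties. Every code for the whole graph treats a typical set with one vertex per clique almost as an independent set. Yet every set with few vertices per clique has a very short code of its own. We obtain a weak form of this behavior from the usual integrality gap example for set cover. We then amplify it by lexicographic products, following the method of Blasiak, Kleinberg, and Lubetzky \cite{BKL}.

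Section \ref{sec:form} defines the problem, and Section \ref{sec:enc} proves the upper bound in (\ref{eq:chain}). Section \ref{sec:cluster} constructs the auxiliary graphs. Section \ref{sec:gap} proves the main theorem and its consequences, and Section \ref{sec:concl} concludes.

\section{Problem Formulation and Some Results}\label{sec:form}
\subsection{Notations}
Let $Z[n]=\{1,\ldots,n\}$. For a vector $\bx$, we write $\bx_S$ for its restriction to $S$, and $d(\cdot,\cdot)$ denotes Hamming distance.

For a function $\rho$ on the subsets of a finite set $V$, put $\rho(T\mid S)=\rho(S\cup T)-\rho(S)$. Braces around single elements are omitted. We call $\rho$ a \emph{polymatroid} if $\rho(\emptyset)=0$ and $\rho$ is nondecreasing and submodular. In that case $\rho(T\mid S)$ is nonincreasing in $S$, and $T\mapsto\rho(T\mid S)$ is again a polymatroid.

\subsection{Problem Formulation}
A side information graph $\G$ is a loopless directed graph on a set $V$ of $n\ge1$ vertices. Receiver $v$ wants the packet $x_v\in\Sigma$ and holds $\bx_{\X_v}$, where $\X_v$ is the set of out-neighbors of $v$. An undirected edge stands for two opposite edges. A code is a map $F:\Sigma^V\to\mathcal{Y}$, where $\Sigma$ and $\mathcal{Y}$ are finite and $|\Sigma|\ge2$. Its rate is $\log|\mathcal{Y}|/\log|\Sigma|$.

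\begin{definition}
A code $F$ is a $(\delta_s,\G)$-ICSIE if every receiver $v$ can always recover $x_v$ from $F(\bx)$ and any vector within distance $\delta_s$ of $\bx_{\X_v}$. It is an \emph{$e$-erasure code} if every receiver $v$ can always recover $x_v$ from $F(\bx)$, $J$, and $\bx_{\X_v\setminus J}$, for every $J\subseteq\X_v$ with $|J|\le e$.
\end{definition}

\begin{lemma}[\cite{KN}, \cite{KN2}]\label{lem:conf}
Call $\bx,\bx'$ \emph{$e$-confusable} if $x_v\ne x'_v$ and $d(\bx_{\X_v},\bx'_{\X_v})\le e$ for some $v$. A code is an $e$-erasure code if and only if it separates all $e$-confusable pairs. It is a $(\delta_s,\G)$-ICSIE if and only if it is a $2\delta_s$-erasure code.
\end{lemma}
\begin{IEEEproof}
Two vectors agree outside some set of at most $e$ positions exactly when their distance is at most $e$. They are within distance $\delta_s$ of a common vector exactly when their distance is at most $2\delta_s$.
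\end{IEEEproof}

Let $\beta_e(\G)$ be the infimum of the rates of $e$-erasure codes over all alphabets. Then $\beta_0(\G)$ is the conventional broadcast rate, and $\beta_{2\delta_s}(\G)$ is the optimal rate of a $(\delta_s,\G)$-ICSIE. As in \cite{KN}, $\Nopt(\delta_s,\G)$ denotes the optimal length of a scalar linear ICSIE over $\mathbb{F}_q$. It is at least $\beta_{2\delta_s}(\G)$.

\begin{definition}
Let $\mathcal{D}_K(\G)$ be the set of graphs obtained from $\G$ by deleting at most $K$ outgoing edges at each vertex. The \emph{edge-deletion bound} is
\[
L_K(\G)=\max_{\bar\G\in\mathcal{D}_K(\G)}\beta_0(\bar\G).
\]
\end{definition}

We have $\G\in\mathcal{D}_e(\G)$, and an $e$-erasure code serves every graph in $\mathcal{D}_e(\G)$. This gives the first two inequalities of (\ref{eq:chain}).

\begin{example}
Let $\G$ be a clique with more than $e$ vertices, so that $\beta_0(\G)=1$. Deleting all edges among $e+1$ vertices shows that $L_e(\G)\ge e+1$. A Reed--Solomon syndrome of length $e+1$ is an $e$-erasure code. Hence $L_e(\G)=\beta_e(\G)=e+1$, and knowing the erased positions does not improve the worst-case rate.
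\end{example}

\subsection{Property of the Encoding Function}
Our converse uses the polymatroid method for index coding (see \cite{BKL}) in the following form.

\begin{definition}
A polymatroid $\rho$ on $V$ is \emph{$e$-admissible} for $\G$ if
\[
\rho(v\mid S)\ge1\quad\text{whenever }v\notin S\text{ and }|S\cap\X_v|\le e.
\]
For $e=0$, we simply say \emph{admissible}.
\end{definition}

\begin{lemma}\label{lem:poly}
Every $e$-erasure code for $\G$ gives an $e$-admissible polymatroid $r$ such that $r(V)$ is at most the rate of the code.
\end{lemma}
\begin{IEEEproof}
Let the packets $X_v$ be independent and uniform, let $Y$ be the codeword, and take logarithms to base $|\Sigma|$. Put $r(S)=H(Y\mid X_{V\setminus S})$. Then $r(\emptyset)=0$, and $r(V)=H(Y)$ is at most the rate. For $v\notin S$,
\begin{equation}
r(v\mid S)=I(X_v;Y\mid X_{V\setminus(S\cup v)})=1-H(X_v\mid Y,X_{V\setminus(S\cup v)}).
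\label{eq:marg}
\end{equation}
This is nonnegative and nonincreasing in $S$, so $r$ is a polymatroid. If $|S\cap\X_v|\le e$, the last entropy is zero.
\end{IEEEproof}

\section{Encoding of an ICSIE From a Conventional Index Code}\label{sec:enc}
A receiver with $e$ erasures has $e+1$ unknown packets to deal with. We supply $e+1$ equations for them by using a conventional code $e+1$ times.

\begin{theorem}\label{thm:upper}
For every $\G$ and $e\ge0$, we have $\beta_e(\G)\le(e+1)\beta_0(\G)$. Moreover, if $q\ge n$, then $\Nopt(\delta_s,\G)\le(2\delta_s+1)\Nopt(0,\G)$.
\end{theorem}
\begin{IEEEproof}
\emph{Linear codes}: Let $G$ be the generator matrix of a conventional code, and choose distinct $\alpha_u\in\mathbb{F}_q$ for $u\in V$. Transmit $(\alpha_u^\ell x_u)_{u\in V}\,G$ for $\ell=0,\ldots,e$, where $e=2\delta_s$ and $0^0=1$. Suppose that $\bz$ is encoded to zero, that $z_v\ne0$, and that $J=\{u\in\X_v:z_u\ne0\}$ has at most $e$ elements. Put $p(\xi)=\prod_{u\in J}(\xi-\alpha_u)$ and $\bz'=(p(\alpha_u)z_u)_{u\in V}$. Then $\bz'G=\mathbf{0}$, $z'_v\ne0$, and $\bz'_{\X_v}=\mathbf{0}$, which contradicts the choice of $G$. Lemma \ref{lem:conf} now applies.

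\emph{Arbitrary codes}: Take a conventional code of rate $R$ over an alphabet $\Sigma$ of size $Q$. By using it repeatedly in parallel, we may make $Q$ arbitrarily large. The largest preimage $\mathcal{C}\subseteq\Sigma^V$ of a codeword has density $\mu\ge Q^{-R}$. The decoders give functions $\varphi_v$ with $z_v=\varphi_v(\bz_{\X_v})$ for all $\bz\in\mathcal{C}$.

Let $P=\lfloor Q/(n2^{n+1})\rfloor$. Choose independent uniformly random functions $\pi_{\ell,u}:\mathbb{Z}_P\to\Sigma$ for $0\le\ell\le e$ and $u\in V$, and write $\pi_\ell(\bx)=(\pi_{\ell,u}(x_u))_{u\in V}$. Call $\bx\in\mathbb{Z}_P^V$ \emph{accepted} if $\pi_\ell(\bx)\in\mathcal{C}$ for all $\ell$. This has probability $\mu^{e+1}$. Call $\bx$ \emph{ambiguous} if there are $v$ and $\bx'$ such that $\bx'$ differs from $\bx$ at $v$, in at most $e$ positions of $\X_v$, and nowhere else, and
\begin{equation}
\pi_{\ell,v}(x'_v)=\varphi_v\big(\pi_\ell(\bx')_{\X_v}\big)\quad\text{for }\ell=0,\ldots,e.
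\label{eq:amb}
\end{equation}
There are at most $n2^nP^{e+1}$ candidate pairs $(v,\bx')$. For each of them, the $e+1$ left-hand sides of (\ref{eq:amb}) are independent and uniform. They are also independent of the right-hand sides together with the acceptance of $\bx$, since $x'_v\ne x_v$ and $v\notin\X_v$. Given that $\bx$ is accepted, it is therefore ambiguous with probability at most $n2^n(P/Q)^{e+1}\le1/2$.

Thus, for some choice of the functions, the set $\mathcal{I}$ of accepted and unambiguous vectors has density $\lambda\ge\mu^{e+1}/2$. No two vectors $\bx,\bx''\in\mathcal{I}$ are $e$-confusable. Indeed, if they were confusable at $v$, the vector that equals $\bx''$ on $\X_v\cup v$ and $\bx$ elsewhere would make $\bx$ ambiguous.

We finish by the standard covering argument (cf. \cite{AHLSW}). A given vector is missed by $m$ random translates of $\mathcal{I}$ with probability at most $\exp(-\lambda m)$. Hence some $m\le1+2Q^{(e+1)R}\,n\ln P$ translates cover $\mathbb{Z}_P^V$. Encode $\bx$ by the index of the first translate containing it. Confusability is invariant under translation, so this is an $e$-erasure code. Its rate is at most $(e+1)R+o(1)$ as $Q\to\infty$.
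\end{IEEEproof}

\section{Properties of Clustered Graphs}\label{sec:cluster}
All graphs in this section are undirected, and there are no erasures.

\begin{definition}
A \emph{clustered graph} is a graph $\Gamma$ together with a partition of its vertices into cliques, called \emph{clusters}. The number of clusters is denoted by $b(\Gamma)$. A vertex set is \emph{$k$-sparse} if it has at most $k$ vertices in each cluster. It is a \emph{transversal} if it has exactly one vertex in each cluster.
\end{definition}

\begin{definition}
A clustered graph $\Gamma$ is \emph{$\alpha$-strong} if there is a random transversal $U$ such that $\E\,\rho(U)\ge\alpha\,b(\Gamma)$ for every admissible polymatroid $\rho$. The distribution of $U$ must not depend on $\rho$.
\end{definition}

We want $\alpha$ to be close to one, while every $k$-sparse set can be covered by far fewer than $b(\Gamma)$ cliques.

\subsection{Base Graph}
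Let $k,\sigma$ be positive integers, and put $D=\sigma k$ and $M=\binom{2D}{D}$. The graph $\mathcal{H}(k,\sigma)$ has an independent set $A=Z[2D]$ of \emph{anchors}. For every $D$-subset $T\subseteq A$, it also has a clique
\[
C_T=\{(T,a):a\in T\}.
\]
The vertex $(T,a)$ is joined to the anchor $a$, and there are no other edges. The clusters are the cliques $C_T$ and the single anchors, so their number is $b_0=M+2D$. Each $C_T$ plays the role of one packet wanted by $D$ different receivers, in the spirit of the groupcast-to-unicast reduction in \cite{MCJ}.

\begin{lemma}\label{lem:base}
The graph $\mathcal{H}(k,\sigma)$ is $(1-2/b_0)$-strong, and each of its $k$-sparse sets can be covered by $b_0-\sigma$ cliques.
\end{lemma}
\begin{IEEEproof}
\emph{Strength}: List the $D$-subsets as $T_1,\ldots,T_M$. Let $U$ consist of $A$ and a uniformly random vertex $v_i\in C_{T_i}$ for each $i$. Let $\rho$ be admissible, and define
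\[
S_i=A\cup C_{T_1}\cup\cdots\cup C_{T_i},\qquad g_a(i)=\rho(a\mid S_i\setminus a)
\]
for $0\le i\le M$ and $a\in A$. Each $g_a$ is nonnegative and nonincreasing in $i$.

Fix $v=(T_i,a)$ and put $S=S_{i-1}\setminus a$. Expanding $\rho(\{a,v\}\mid S)$ in the two possible orders gives
\[
\rho(v\mid S_{i-1})=\rho(v\mid S)+\rho(a\mid S\cup v)-\rho(a\mid S).
\]
The set $S$ contains neither $v$ nor a neighbor of $v$, and $S\cup v\subseteq S_i\setminus a$. Therefore,
\[
\rho(v\mid S_{i-1})\ge1-\big(g_a(i-1)-g_a(i)\big).
\]
By submodularity, $\rho(U)\ge\rho(A)+\sum_i\rho(v_i\mid S_{i-1})$. All differences $g_a(i-1)-g_a(i)$ are nonnegative, so
\begin{align*}
\E\,\rho(U)&\ge\rho(A)+M-\frac1D\sum_{i=1}^M\sum_{a\in T_i}\big(g_a(i-1)-g_a(i)\big)\\
&\ge\rho(A)+M-\frac1D\sum_{a\in A}g_a(0).
\end{align*}
Submodularity gives $\sum_a g_a(0)=\sum_a\rho(a\mid A\setminus a)\le\rho(A)$. Since $A$ is independent, admissibility gives $\rho(A)\ge2D$. Hence
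\[
\E\,\rho(U)\ge M+(1-1/D)\,2D=b_0-2.
\]

\emph{Covering}: Let $S$ be $k$-sparse. By enlarging $S$, we may assume that it meets every cluster. Put $A_T=\{a:(T,a)\in S\}$, so that $A_T\subseteq T$ and $1\le|A_T|\le k$. Choose $D$-subsets $T^{(1)},\ldots,T^{(\sigma)}$ in turn, with $T^{(j)}$ disjoint from $\bigcup_{i<j}A_{T^{(i)}}$. This is possible because the union has fewer than $\sigma k=D$ elements. The sets $A_{T^{(j)}}$ are nonempty and pairwise disjoint. In particular, the $T^{(j)}$ are distinct.

Start with the cover by all $b_0$ clusters. For each $j$ and each $a\in A_{T^{(j)}}$, enlarge the clique $\{a\}$ to $\{a,(T^{(j)},a)\}$. The $\sigma$ clusters $C_{T^{(j)}}$ are then no longer needed to cover $S$.
\end{IEEEproof}

\begin{example}
The graph $\mathcal{H}(1,3)$ has $66$ vertices and $26$ clusters. Every transversal, taken as an instance by itself, has a code of length $23$. However, every code for the whole graph has $\E\,r(U)\ge24$.
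\end{example}

\subsection{Lexicographic Products}
The loss $2$ in Lemma \ref{lem:base} is fixed, while the saving $\sigma$ is arbitrary. We now turn this additive difference into a large ratio.

The lexicographic product $\Gamma_1\circ\Gamma_2$ has vertex set $V_1\times V_2$. The vertices $(u,v)$ and $(u',v')$ are adjacent if $u$ is adjacent to $u'$, or if $u=u'$ and $v$ is adjacent to $v'$. Its clusters are the products of clusters, which are cliques. The next lemma adapts the supermultiplicativity argument of \cite{BKL} to transversals.

\begin{lemma}\label{lem:prod}
If $\Gamma_i$ is $\alpha_i$-strong with $\alpha_i>0$ for $i=1,2$, then $\Gamma_1\circ\Gamma_2$ is $\alpha_1\alpha_2$-strong.
\end{lemma}
\begin{IEEEproof}
Take the two random transversals $U_1,U_2$ independently. Then $U_1\times U_2$ is a transversal of the product. Let $\rho$ be admissible for the product, and define a polymatroid on $V_1$ by
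\[
\rho_1(S)=\frac{\E\,\rho(S\times U_2)}{\alpha_2\,b(\Gamma_2)}.
\]
Suppose that $S$ contains neither $u$ nor a neighbor of $u$. No vertex of $\{u\}\times V_2$ has a neighbor in $S\times V_2$. Thus $T\mapsto\rho(\{u\}\times T\mid S\times V_2)$ is admissible for $\Gamma_2$, and
\[
\E\,\rho(\{u\}\times U_2\mid S\times U_2)\ge\E\,\rho(\{u\}\times U_2\mid S\times V_2)\ge\alpha_2\,b(\Gamma_2).
\]
This says that $\rho_1(u\mid S)\ge1$, so $\rho_1$ is admissible for $\Gamma_1$. The inequality $\E\,\rho_1(U_1)\ge\alpha_1b(\Gamma_1)$ is the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:gadget}
For every integer $k\ge1$ and $0<\eta<1$, there is a $(1-\eta)$-strong clustered graph $\Gamma$ in which every $k$-sparse set can be covered by at most $\eta\,b(\Gamma)$ cliques. Any disjoint union of copies of $\Gamma$ has the same two properties.
\end{theorem}
\begin{IEEEproof}
Put $k'=\lceil k/\eta\rceil$ and $\sigma=\lceil2(1+\ln(1/\eta))/\eta\rceil$. Let $\mathcal{H}=\mathcal{H}(k',\sigma)$, which has $b_0>\sigma$ clusters. Let $\Gamma^{(0)}$ be a single vertex, and let $\Gamma^{(s)}=\mathcal{H}\circ\Gamma^{(s-1)}$, which has $b_0^s$ clusters. Let $t$ be the least integer with $(1-\sigma/b_0)^t\le\eta$. We take $\Gamma=\Gamma^{(t)}$.

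\emph{Strength}: We have $t\le1+(b_0/\sigma)\ln(1/\eta)$. By Lemmas \ref{lem:base} and \ref{lem:prod}, $\Gamma$ is $\alpha$-strong with
\[
\alpha=(1-2/b_0)^t\ge1-\frac{2t}{b_0}\ge1-\frac{2(1+\ln(1/\eta))}{\sigma}\ge1-\eta.
\]

\emph{Covering}: We show by induction on $s\le t$ that every $k$-sparse set $S$ of $\Gamma^{(s)}$ can be covered by $(b_0-\sigma)^s$ cliques. The case $s=t$ is the claim, and the case $s=0$ is trivial. Let $1\le s\le t$ and $w=(b_0-\sigma)^{s-1}$. By the minimality of $t$, we have $w>\eta b_0^{s-1}$.

For each vertex $u$ of $\mathcal{H}$, the set $S_u=\{v:(u,v)\in S\}$ is $k$-sparse in $\Gamma^{(s-1)}$. By induction, it can be partitioned into $w_u\le\min(w,|S_u|)$ cliques. For each cluster $C$ of $\mathcal{H}$,
\begin{equation}
\sum_{u\in C}w_u\le\sum_{u\in C}|S_u|\le k\,b_0^{s-1}\le k'w.
\label{eq:load}
\end{equation}
List the cliques belonging to the vertices $u\in C$, keeping those of the same $u$ consecutive. Label them cyclically by $1,\ldots,w$. Cliques of the same $u$ get different labels because $w_u\le w$. By (\ref{eq:load}), each label is used at most $k'$ times in $C$. Do this for every cluster $C$.

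Fix a label $p$. Let $S^p$ be the set of those $u$ that have a clique labeled $p$, and call that clique $J_u$. The set $S^p$ is $k'$-sparse in $\mathcal{H}$, so it can be partitioned into at most $b_0-\sigma$ cliques $I$. For each such $I$, the set $\bigcup_{u\in I}\{u\}\times J_u$ is a clique of $\Gamma^{(s)}$. Over all labels, we obtain at most $w(b_0-\sigma)$ cliques, and they cover $S$.

\emph{Disjoint copies}: The edgeless graph on $m$ vertices is $1$-strong, and its product with $\Gamma$ consists of $m$ disjoint copies of $\Gamma$. Lemma \ref{lem:prod} gives the strength, and the copies can be covered separately.
\end{IEEEproof}

\section{Worst-Case Gap of the Edge-Deletion Bound}\label{sec:gap}
\subsection{Main Theorem}
We stack $K+1$ clustered graphs as layers. By erasing one transversal in each earlier layer, we force the costs of the layers to add up. An informed sender instead superimposes the layers and serves the erased packets separately. These packets form sparse sets, so serving them is cheap.

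\begin{theorem}\label{thm:main}
For every integer $K\ge1$ and $0<\varepsilon<1$, there are a directed side information graph $\G$ and a positive integer $B$, which can be taken arbitrarily large, such that:
\begin{enumerate}
\item For every $0\le e\le K$, every $e$-admissible polymatroid for $\G$ has value at least $(1-\varepsilon)(e+1)B$ on the full vertex set. In particular,
\[
\beta_e(\G)\ge(1-\varepsilon)(e+1)B.
\]
\item For every $\bar\G\in\mathcal{D}_K(\G)$ and every finite field $\mathbb{F}_q$,
\[
\Nopt(0,\bar\G)\le(1+\varepsilon)B.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Construction}: Put $\eta=\varepsilon/(K+2)$. We choose clustered graphs $\Gamma_K,\Gamma_{K-1},\ldots,\Gamma_0$ in this order. Let $\Delta_\ell$ denote the largest cluster size of $\Gamma_\ell$. The graph $\Gamma_j$ is given by Theorem \ref{thm:gadget} with parameters $\eta$ and
\[
k_j=1+K\sum_{\ell>j}\Delta_\ell.
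\]
Taking disjoint copies does not change the largest cluster sizes, so we may assume that all $\Gamma_j$ have the same number $b$ of clusters. Let $\Gamma_j$ have vertex set $W_j$ and clusters $C_{j,1},\ldots,C_{j,b}$. Let $W$ be the disjoint union of the $W_j$. For $v\in C_{j,i}$, define
\[
P_v=\{\text{neighbors of }v\text{ in }\Gamma_j\}\cup\bigcup_{\ell>j}C_{\ell,i},
\qquad
Q_v=\bigcup_{\ell<j}C_{\ell,i}.
\]

Let $h\ge K$ be any integer large enough that $|W|(2h)^K\le\eta b2^h$. Put $\Omega=\{0,1\}^h$ and $B=b2^h$. The graph $\G$ has vertex set $W\times\Omega$ and side information
\[
\X_{(v,c)}=(P_v\times\Omega)\cup(Q_v\times\{c\}).
\]
Thus a receiver holds all copies of a vertex of $P_v$, but only one copy of a vertex of $Q_v$.

\emph{Proof of 1)}: Let $r$ be $e$-admissible for $\G$, and define a polymatroid on $W$ by $\rho(S)=2^{-h}r(S\times\Omega)$. We claim that
\begin{equation}
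\rho(v\mid S)\ge1\quad\text{if }v\notin S,\ S\cap P_v=\emptyset,\text{ and }|S\cap Q_v|\le e.
\label{eq:two}
\end{equation}
To see this, add the vertices $(v,c)$, $c\in\Omega$, to $S\times\Omega$ one at a time. When $(v,c)$ is added, the current set meets $\X_{(v,c)}$ exactly in $(S\cap Q_v)\times\{c\}$. Each of the $2^h$ steps therefore increases $r$ by at least one.

We now choose transversals $U_j$ of $\Gamma_j$ for $j=0,\ldots,e$ in turn. Suppose that $U_{<j}=U_0\cup\cdots\cup U_{j-1}$ has been chosen. For every $v\in W_j$, this set avoids $P_v$ and meets $Q_v$ in exactly $j\le e$ vertices. By (\ref{eq:two}), the polymatroid $T\mapsto\rho(T\mid U_{<j})$ on $W_j$ is admissible for $\Gamma_j$. Since $\Gamma_j$ is $(1-\eta)$-strong, some transversal $U_j$ satisfies $\rho(U_j\mid U_{<j})\ge(1-\eta)b$. Summing over $j$ gives
\[
r(W\times\Omega)\ge2^h\rho(U_0\cup\cdots\cup U_e)\ge(1-\eta)(e+1)B.
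\]
The bound on $\beta_e(\G)$ follows from Lemma \ref{lem:poly}.

\emph{Proof of 2)}: Fix $\bar\G\in\mathcal{D}_K(\G)$ and $\mathbb{F}_q$. The code has three parts.

\emph{Step 1)} For each $u\in W$ and each subcube $\Lambda\subseteq\Omega$ obtained by fixing $K$ coordinates, send $\sum_{c\in\Lambda}x_{(u,c)}$. This takes at most $|W|(2h)^K\le\eta B$ symbols.

Consider a receiver $(v,c)$ and a vertex $u\in P_v$. The receiver has lost the packets $x_{(u,c')}$ for $c'$ in some set $J\subseteq\Omega$ with $|J|\le K$. For each $c'\in J$, at most $K-1$ coordinates suffice to distinguish $c'$ from all other elements of $J$. Hence one of the subcubes meets $J$ only in $c'$, and its sum reveals $x_{(u,c')}$. After this step, every receiver $(v,c)$ knows all packets indexed by $P_v\times\Omega$.

\emph{Step 2)} For $c\in\Omega$, let $Z_c$ be the set of all $u\in W$ such that, for some $v$ with $u\in Q_v$, the edge from $(v,c)$ to $(u,c)$ has been deleted. For each $c\in\Omega$ and $i\in Z[b]$, send
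\[
\sum_{u\in(C_{0,i}\cup\cdots\cup C_{K,i})\setminus Z_c}x_{(u,c)}.
\]
This takes $B$ symbols. Let $v\in C_{j,i}\setminus Z_c$, and let $u\ne v$ occur in this sum. If $u$ lies in layer $j$ or a later layer, then $u\in P_v$. Otherwise $u\in Q_v\setminus Z_c$, so the edge from $(v,c)$ to $(u,c)$ is present. In both cases receiver $(v,c)$ knows $x_{(u,c)}$. It therefore recovers $x_{(v,c)}$.

\emph{Step 3)} It remains to serve the receivers $(v,c)$ with $v\in Z_c$. A vertex of $C_{j,i}$ can enter $Z_c$ only through a receiver $(v',c)$ with $v'\in C_{\ell,i}$ for some $\ell>j$. Each such receiver loses at most $K$ edges. Thus
\[
|Z_c\cap C_{j,i}|\le K\sum_{\ell>j}\Delta_\ell\le k_j,
\]
and $Z_c\cap W_j$ is $k_j$-sparse in $\Gamma_j$. Cover it by at most $\eta b$ cliques of $\Gamma_j$, and send $\sum_{u\in I}x_{(u,c)}$ for each of these cliques $I$. Every remaining receiver $(v,c)$ decodes, because the neighbors of $v$ in its own layer belong to $P_v$. Over all $j$ and $c$, this takes at most $(K+1)\eta B$ symbols.

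The total length is at most $(1+(K+2)\eta)B=(1+\varepsilon)B$.
\end{IEEEproof}

\begin{remark}
For erasures, the converse does not depend on exact decoding. Suppose that the packets are independent and uniform, and that each receiver errs with probability at most $p\le1/10$ under each fixed pattern of at most $e$ erasures. By Fano's inequality, (\ref{eq:marg}) is at least $\kappa=1-p-H_2(p)>0$ whenever $|S\cap\X_v|\le e$, where $H_2$ is the binary entropy function. Then $r/\kappa$ is $e$-admissible, and the rate is at least $\kappa(1-\varepsilon)(e+1)B$.
\end{remark}

\subsection{Relationship With Conventional Index Coding}
\begin{cor}\label{cor:sup}
For all integers $\delta_s\ge1$ and $K\ge2\delta_s$,
\[
\sup_{\G}\frac{\beta_{2\delta_s}(\G)}{L_K(\G)}=2\delta_s+1,
\]
where $\G$ ranges over directed graphs. Moreover, for every $\varepsilon>0$, there is a graph $\G$ such that, for every $q$,
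\[
\Nopt(\delta_s,\G)\ge(2\delta_s+1-\varepsilon)\max_{\bar\G\in\mathcal{D}_K(\G)}\Nopt(0,\bar\G).
\]
\end{cor}
\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:upper} and $L_K(\G)\ge\beta_0(\G)$. Both lower bounds follow from Theorem \ref{thm:main} with $e=2\delta_s$ and a sufficiently small $\varepsilon$.
\end{IEEEproof}

\begin{remark}
The $\delta_s$-generalized independence number $\gamma(\G)$ of \cite{KN} is at most $L_{2\delta_s}(\G)$. Indeed, a $\delta_s$-acyclic set can be ordered so that each vertex has at most $2\delta_s$ later out-neighbors in it. Deleting these edges makes the set acyclic. Hence the bound of \cite[Theorem 7]{KN} loses at least as much on our graphs.
\end{remark}

The next result shows that, up to closure, (\ref{eq:chain}) is the only restriction on the ratios of the three rates.

\begin{cor}
For every integer $e\ge1$, the closure of the set of points
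\[
\left(\frac{L_e(\G)}{\beta_0(\G)},\ \frac{\beta_e(\G)}{\beta_0(\G)}\right),
\]
over all directed graphs $\G$, is the triangle $\{(x,y):1\le x\le y\le e+1\}$.
\end{cor}
\begin{IEEEproof}
All these points lie in the triangle by (\ref{eq:chain}). Conversely, apply Theorem \ref{thm:main} with $K=e$. For positive integers $m_1,m_2,m_3$, take the disjoint union of $m_1$ copies of the resulting graph, $m_2B$ cliques of size $e+1$, and $m_3B$ isolated vertices. Up to factors between $1-\varepsilon$ and $1+\varepsilon$, this union has
\begin{align*}
\beta_0&=(m_1+m_2+m_3)B,\\
L_e&=(m_1+(e+1)m_2+m_3)B,\\
\beta_e&=((e+1)m_1+(e+1)m_2+m_3)B.
\end{align*}
For the upper bounds, encode the components separately over one large field. Use Theorems \ref{thm:upper} and \ref{thm:main} for the first $m_1$ components; the linear construction of Theorem \ref{thm:upper} works for every $e$. Send each small clique as one sum for $\beta_0$, and uncoded otherwise.

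For the lower bounds, an $e$-admissible polymatroid conditioned on some components remains $e$-admissible on any other component, and likewise for $e=0$. Thus the polymatroid bounds of the components add up. A small clique contributes at least $1$ without erasures and at least $e+1$ with $e$ erasures. For $L_e$, delete all edges of the small cliques and no others.

Varying the $m_i$ and letting $\varepsilon\to0$ approximates every convex combination of $(1,e+1)$, $(e+1,e+1)$, and $(1,1)$.
\end{IEEEproof}

\subsection{Generalized Error Correcting Index Codes}
Suppose that each receiver also sees up to $\delta_c$ errors in the broadcast \cite{DSC}. Let $\Nopt(\delta_s,\delta_c,\G)$ be the optimal scalar linear codelength in this model. The edge-deletion bound extends to it \cite[Theorem 8]{KN}, and so does our lower bound on the gap.

\begin{cor}
For all integers $\delta_s\ge1$ and $\delta_c\ge0$ and every $\varepsilon>0$, there is a directed graph $\G$ such that, for every $q$,
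\[
\Nopt(\delta_s,\delta_c,\G)\ge(2\delta_s+1-\varepsilon)\max_{\bar\G\in\mathcal{D}_{2\delta_s}(\G)}\Nopt(0,\delta_c,\bar\G).
\]
\end{cor}
\begin{IEEEproof}
Use Theorem \ref{thm:main} with $K=2\delta_s$ and a sufficiently small $\varepsilon$. The left-hand side is at least $\beta_{2\delta_s}(\G)$. For the right-hand side, protect the code for $\bar\G$ by a linear code of distance $2\delta_c+1$. By the Gilbert--Varshamov bound, this adds $O(\log B)$ symbols for fixed $\delta_c$, uniformly in $q$. The addition is negligible for large $B$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
For zero-error unicast index coding with unrestricted packet size, $\delta_s$ side information errors per receiver multiply the optimal rate by at most $2\delta_s+1$. This factor is approached on directed graphs where any prescribed number of known erasures is almost free. Consequently, the edge-deletion bound has the same worst-case ratio to the optimal rate as the bound that ignores the errors altogether.

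Two questions remain. Our construction iterates exponentials a number of times proportional to $K$, and we do not know how the largest gap grows with the number of receivers. It also uses directed edges between the layers, and we do not know the worst-case gap for undirected side information graphs.

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, pp. 1479--1494, 2011.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, pp. 3544--3551, 2009.
\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.
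\bibitem{Jafar} S. A. Jafar, ``Topological interference management through index coding,'' arXiv:1301.3106, 2013.
\bibitem{KN} J.-W. Kim and J.-S. No, ``Index coding with erroneous side information,'' arXiv:1703.09361, 2017.
\bibitem{KN2} J.-W. Kim and J.-S. No, ``Equivalences between network codes with link errors and index codes with side information errors,'' arXiv:1705.09429, 2017.
\bibitem{GN} S. Ghosh and L. Natarajan, ``Linear codes for broadcasting with noisy side information,'' arXiv:1801.02868, 2018.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, pp. 782--795, 2003.
\bibitem{KMA} D. T. H. Kao, M. A. Maddah-Ali, and A. S. Avestimehr, ``Blind index coding,'' arXiv:1504.06018, 2015.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011, arXiv:1108.2489.
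\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding---an interference alignment perspective,'' arXiv:1205.1483, 2012.
\bibitem{DSC} S. H. Dau, V. Skachek, and Y. M. Chee, ``Error correction for index coding with side information,'' arXiv:1105.2865, 2011.
\end{thebibliography}

\end{document}
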